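\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\var}{var}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Nested Multilevel Monte Carlo at the unbiased rate\\ for indicators of smooth conditional expectations}
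\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of $\PP(\phi_0(Y)\le a)$, where $\phi_0(y)=\E[F(y,Z)]$, from independent inner simulations run at scenarios $y\in\R^d$, $d\ge2$, chosen by the algorithm. We assume that $Y$ has a known, smooth, light-tailed density, that the inner variance has a known bound, that $\phi_0$ is of class $\mathcal C^s$ with $s>1$, and that $a$ is a regular value of $\phi_0$, with bounds which deteriorate at most exponentially in $y$. We build a multilevel estimator which reaches a root mean square error $\varepsilon$ with $((2R-1)^2\Sigma^2+o(1))\,\varepsilon^{-2}$ inner simulations. Here $\Sigma$ is an explicit integral over the level set and $R=\lfloor\log_s(s+\frac{d-1}2)\rfloor$. Unless this logarithm is an integer, the constant is optimal among all adaptive algorithms, in the local minimax sense. The rate $\varepsilon^{-2}$ cannot be reached uniformly over $\mathcal C^1$ neighborhoods when $\Sigma>0$. The same factor $(2R-1)^2$ governs quantiles at which the density is positive.
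\end{abstract}

\noindent\emph{Keywords:} Multilevel Monte Carlo; Nested Monte Carlo; Loss probability; Value-at-Risk; Minimax constant.

\noindent\emph{MSC 2020:} primary 65C05; secondary 62L05, 62G20.

\section{Introduction}

Nested simulation deals with expectations $\E[f(X_0)]$, where $X_0=\E[F(Y,Z)\,|\,Y]=\phi_0(Y)$. The scenario $Y$ and the inner noise $Z$ are independent, and $\phi_0$ is accessible only through simulations of $F$. In risk management the payoff $f$ is often an indicator function: one looks for the probability $I=\PP(X_0\le a)$, or for a quantile of $X_0$. If $X_0$ could be simulated exactly, a root mean square error (RMSE) $\varepsilon$ would cost $\mathcal O(\varepsilon^{-2})$. We call this the \emph{unbiased rate}. We ask when it can be reached for an indicator payoff, and with which constant.

The multilevel method of Giles~\cite{Gi08} writes the quantity of interest, up to a small bias, as a telescopic sum of $R$ expectations which are estimated independently. If one sample of the $j$-th level has variance $V_j$ and cost $C_j$, the best allocation reaches a variance $\varepsilon^2$ at the cost
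\begin{equation}\label{eq:mlmc}
\varepsilon^{-2}\Big(\sum_{j=1}^R\sqrt{V_jC_j}\Big)^2 .
\end{equation}
The weak error determines the depth $R$, and the strong error determines the terms of the sum.

Giorgi, Lemaire and Pag\`es~\cite{GLP18} analyzed both errors for nested simulation. When $f'$ is H\"older continuous, antithetic levels (see also~\cite{BHR15}) make the sum in~\eqref{eq:mlmc} bounded, which gives the unbiased rate. When $f$ is an indicator, they replace the regularity of the payoff by regularity of the underlying densities. This extends the first order weak error expansion of Gordy and Juneja~\cite{GJ10} to any order, but the strong error remains large. If the coefficients of the expansion grow at most geometrically, the weighted estimator of~\cite{LP17} then costs $\varepsilon^{-2}\exp(\mathcal O(\sqrt{\log(1/\varepsilon)}))$; see also~\cite{BCLPT25}.

Adapting the inner sample size to the scenario, an idea of Broadie, Du and Moallemi~\cite{BDM11}, led Giles and Haji-Ali~\cite{GH19} to the cost $\mathcal O(\varepsilon^{-2}\log^2(1/\varepsilon))$. Logarithmic factors also remain in the adaptive quantile estimator of~\cite{CFLS24}. The work closest to ours is that of Xu and Wang~\cite{XW26}, who integrate out one coordinate of $Y$ along which the loss is smooth and monotone. They also prove the cost $\mathcal O(\varepsilon^{-2}\log^2(1/\varepsilon))$, and observe further gains numerically.

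Our objective is to transfer the regularity away from the payoff for the strong error as well. We ask that the derivative of $\phi_0$, instead of that of $f$, be H\"older continuous. The assumptions, stated in Section~\ref{sec:nested}, are as follows. The scenario $Y\in\R^d$, $d\ge2$, has a known, smooth, light-tailed density $p$, for instance a Gaussian one. The variance of $F(y,Z)$ is bounded by a known function $\sigma(y)^2$. The function $\phi_0$ is $\mathcal C^s$ for a known $s>1$ and $a$ is a regular value, with bounds which may deteriorate exponentially in $y$. The algorithm chooses its scenarios, each inner simulation uses a fresh copy of $Z$, and the cost is the number of inner simulations. We need no monotonicity, no regularity of $y\mapsto F(y,z)$ and no moment beyond the second. Set
\begin{equation}\label{eq:R}
\Sigma=\int_{\{\phi_0=a\}}\frac{\sigma\,p}{|\nabla\phi_0|}\,\dd S,\qquad
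R=\Big\lfloor\log_s\Big(s+\frac{d-1}2\Big)\Big\rfloor ,
\end{equation}
and call the pair $(s,d)$ \emph{critical} when this logarithm is an integer. We prove four results.
\begin{itemize}
\item An estimator with $R$ levels reaches the RMSE $\varepsilon$ at the cost
\[
\big((2R-1)^2\,\Sigma^2+o(1)\big)\,\varepsilon^{-2}
\]
(Theorem~\ref{thm:upper}). The unbiased rate therefore holds for every $s>1$ in every dimension.
\item If $(s,d)$ is not critical, no adaptive algorithm has a smaller constant uniformly over a $\mathcal C^s$ neighborhood of a given model (Theorem~\ref{thm:lower} and Corollary~\ref{cor:exact}). For critical pairs we only prove that the optimal factor lies between $(2R-3)^2$ and $(2R-1)^2$.
\item If $\Sigma>0$, no algorithm reaches the unbiased rate uniformly over a $\mathcal C^1$ neighborhood of the model (Corollary~\ref{cor:exact}).
\item The first two results hold for a quantile which lies in a known interval of regular values where $X_0$ has a positive density, with $\Sigma$ divided by this density (Theorem~\ref{thm:quantile}).
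\end{itemize}
The constant $\Sigma^2$ is the one predicted by linearizing $I$ with respect to $\phi_0$. It is attained when $d-1<2s(s-1)$. Beyond this threshold the rate survives, but the constant is multiplied by the square of an odd integer, which grows like $\log^2d$. For $s=2$ the optimal factors are as follows.
\begin{center}
\begin{tabular}{c|cccc}
dimension $d$ & $2$ to $4$ & $6$ to $12$ & $14$ to $28$ & $30$ to $60$\\ \hline
optimal factor & $1$ & $9$ & $25$ & $49$
\end{tabular}
\end{center}

The mechanism is the following. On a line which crosses the level set, samples taken at a distance $\Delta$ from the crossing point determine this point with a bias $\Delta^s$. The bias can be measured on a few lines by comparison with samples taken at a distance close to $\Delta^s$, and so on. The successive resolutions are thus about $\Delta,\Delta^s,\Delta^{s^2},\dots$ Since a pilot stage provides a first $\Delta$ which is a power of $\varepsilon$, a bounded number of levels suffices. The first level contributes $\Sigma$ to the sum in~\eqref{eq:mlmc}. Each further level is a difference of two independent measurements and contributes $2\Sigma$. The lower bound shows that none of these contributions can be avoided.

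The results of~\cite{GLP18,GH19} use independent scenarios and do not require $\phi_0$ to be smooth, so their assumptions are not comparable with ours. Smoothness of $\phi_0$ is exploited by regression methods~\cite{WWZ24}, whose rate approaches the unbiased one as the smoothness grows. With $T$ independent scenarios and one inner sample for each, Chen and Gao~\cite{CG26} prove that the error on $I$ is at least of order $T^{-s/(2s+1)}$. A mean square error of order $1/T$ is known when likelihood ratios allow all scenarios to share their inner samples~\cite{ZFLW22}. Our upper bound does not need such sharing, and our lower bound does not cover it. Our statements are asymptotic for fixed $d$ and $s$, and the remainders are not uniform in the dimension.

Several ingredients are classical. Locating a boundary by line searches and interpolation is standard in active learning~\cite{CN08}. Correcting a pilot estimate by unbiased estimates of Taylor terms is standard for integral functionals~\cite{BM95}. The use of Gaussian priors to handle adaptive algorithms comes from information-based complexity~\cite{TWW88}. To our knowledge, the hierarchy of levels and the multiscale prior which matches it are new.

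Section~\ref{sec:nested} sets out the framework and Section~\ref{sec:useful} collects preliminary results. The estimator is built and analyzed in Section~\ref{sec:upper}. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:quantile} deals with quantiles.

\section{Nested Monte Carlo simulation with chosen scenarios}
\label{sec:nested}

Let $d\ge2$, $n=d-1$, and let $Y$ be an $\R^d$-valued random vector with density $p$. A \emph{model} consists of a random vector $Z$ independent of $Y$ and a real Borel function $F$. We denote it by $F$ and we set
\[
\phi_0(y)=\E[F(y,Z)],\qquad X_0=\phi_0(Y),\qquad I(F,a)=\PP(X_0\le a).
\]
A \emph{call} at $y\in\R^d$ returns $F(y,Z')$, where $Z'$ is an unobserved copy of $Z$, independent of the past. An \emph{algorithm with budget $T$} makes at most $T$ calls and returns a real number. The points of the calls and the output are measurable functions of the previous answers and of an independent random seed.

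For $s\ge1$ we write $s=m+\rho$, with $m$ an integer and $\rho\in(0,1]$. The $\mathcal C^s$ norm of a function is the sum of the supremum norms of its derivatives of order at most $m$ and of the $\rho$--H\"older constants of those of order $m$. We denote by $\|\cdot\|_{s,y}$ this norm on the unit ball centered at $y$. Unless otherwise stated $s>1$, so that $m\ge1$.

Throughout the paper, $p$ and a function $\sigma:\R^d\to(0,+\infty)$ of class $\mathcal C^1$ are fixed and satisfy
\begin{equation}\label{H}\tag{$H$}
\forall\,k\ge1,\quad \sup_y e^{k|y|}\|p\|_{s,y}<+\infty,\qquad\text{and}\qquad \sigma(y)+|\nabla\sigma(y)|\le Ce^{C|y|}\ \text{ for some } C.
\end{equation}
For $L\ge1$ and $a\in\R$, let $\cF_{s,L}(a)$ be the set of models such that $\phi_0$ is continuously differentiable and, for every $y\in\R^d$,
\begin{equation}\label{eq:class}
\var F(y,Z)\le\sigma(y)^2,\qquad \|\phi_0-a\|_{s,y}\le Le^{L|y|},\qquad |\phi_0(y)-a|+|\nabla\phi_0(y)|\ge\frac{e^{-L|y|}}{L}.
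\end{equation}
Algorithms may depend on $p$, $\sigma$, $s$, $L$ and $a$. For $F\in\cF_{s,L}(a)$ the set $\{\phi_0=a\}$ is a hypersurface, with surface measure $\dd S$, and we define
\[
D(F,a)=\int_{\{\phi_0=a\}}\frac{p}{|\nabla\phi_0|}\,\dd S,\qquad
\Sigma(F,a)=\int_{\{\phi_0=a\}}\frac{\sigma\,p}{|\nabla\phi_0|}\,\dd S .
\]
By the coarea formula, $D(F,\cdot)$ is the density of $X_0$ on any interval of regular values, and $\Sigma/D$ is a version of $\E[\sigma(Y)\,|\,X_0=a]$ there.

The exponents
\[
\beta_j=\frac{s^j}{2s+n},\qquad j\ge0,
\]
appear in both bounds. The depth $R\ge1$ of~\eqref{eq:R} is characterized by $\beta_R\le\frac12<\beta_{R+1}$, and $(s,d)$ is critical if and only if $\beta_R=\frac12$.

We write $A\lesssim A'$ if $|A|\le T^{o(1)}A'$ as $T\to+\infty$. We write $A\ll A'$ if $|A|\le T^{-\gamma}A'$ for some $\gamma>0$ and all large $T$. These bounds are uniform in all points and indices, and in Section~\ref{sec:upper} they are also uniform in $a$ and in $F\in\cF_{s,L}(a)$. Constants $C$ do not depend on $T$ and may change from line to line.

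\section{Useful results}
\label{sec:useful}

We first reduce the computation of $I(F,a)$ to a family of monotone equations in one variable. Let $\vartheta\ge0$ be a $\mathcal C^\infty$ function with compact support in $(-1,1)$ such that $\sum_{k\in\ZZ}\vartheta(x-k)=1$, and let $\Theta$ be its $d$-fold tensor product. Consider the pairs $i=(\nu,y_i)$, where $\nu\in\ZZ^d$ and
\[
\Lambda_i=Le^{L(|\nu|+2d)},\qquad \kappa_i=(c_0\Lambda_i^{-2})^{1/\rho},\qquad y_i\in\kappa_i\ZZ^d\cap\big(\nu+[-2,2]^d\big).
\]
The small constant $c_0=c_0(d)$ is chosen below. The functions
\[
p_i(y)=p(y)\,\Theta(y-\nu)\,\Theta\big((y-y_i)/\kappa_i\big)
\]
add up to $p$, and~\eqref{H} implies
\begin{equation}\label{eq:summable}
\forall\,k\ge1,\qquad\sum_i\Lambda_i^k\,\|p_i\|_{\mathcal C^s}<+\infty .
\end{equation}

Let $F\in\cF_{s,L}(a)$ and $e_i=1/(20d\Lambda_i)$. If $c_0$ is small enough, the cube $y_i+\kappa_i[-3,3]^d$ lies in the unit ball centered at $y_i$, and $\phi_0$ and its first partial derivatives oscillate by at most $e_i$ on it. Suppose that we are given approximations of $\phi_0(y_i)-a$ and of the partial derivatives at $y_i$, each with an error at most $e_i$. There are two cases.
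\begin{itemize}
\item If the approximation of $\phi_0(y_i)-a$ has modulus at least $1/(4\Lambda_i)$, then $\phi_0-a$ has the sign of this approximation on the whole cube. We call the cube \emph{inactive}. Its contribution $\int p_i\un_{\{\phi_0\le a\}}$ is known.
\item Otherwise $|\nabla\phi_0(y_i)|\ge1/(2\Lambda_i)$ by~\eqref{eq:class}. Take the partial derivative whose approximation has the largest modulus. On the whole cube it has the sign of this approximation, and its modulus is at least $1/(2d\Lambda_i)-3e_i\ge1/(4d\Lambda_i)$. We call the cube \emph{active}.
\end{itemize}
On an active cube we write $y=y_i+\kappa_i(u,\pm x)$, with $(u,x)\in[-3,3]^n\times[-3,3]$. The coordinates are permuted and the sign is chosen so that $x$ is the selected direction and $\phi_0$ increases with $x$. Fix a nondecreasing $\mathcal C^\infty$ function $\zeta$ which vanishes on $[-1,1]$ and satisfies $\zeta(\pm2)=\pm1$. Set
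\[
g(u,x)=\phi_0(y)-a+2\Lambda_i\zeta(x),\qquad w(u,x)=\kappa_i^d\,p_i(y),\qquad W(u,x)=\int_{-3}^xw(u,t)\,\dd t,
\]
and write $\sigma(u,x)=\sigma(y)$. One call gives an unbiased sample of $g(u,x)$ with variance at most $\sigma(u,x)^2$. The term in $\zeta$ vanishes on the support of $w$, and it ensures that $g(u,\cdot)$ has a unique root $r(u)\in(-2,2)$. By the implicit function theorem,
\begin{equation}\label{eq:poly}
\|g\|_{\mathcal C^s}+\|1/\partial_xg\|_\infty+\|r\|_{\mathcal C^s}+\|\sigma\|_{\mathcal C^1}\le C\Lambda_i^C,\qquad \|w\|_{\mathcal C^s}\le\|p_i\|_{\mathcal C^s}.
\end{equation}
The contributions of the cube to $I(F,a)$ and to $\Sigma(F,a)$ are respectively
\begin{equation}\label{eq:contrib}
\int_{[-1,1]^n}W(u,r(u))\,\dd u\quad\text{and}\quad\int_{[-1,1]^n}\omega(u)\,\dd u,\qquad\text{where}\quad\omega(u)=\frac{\sigma\,w}{\partial_xg}(u,r(u)).
\end{equation}
The second formula is the usual expression of a surface integral over a graph.

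\begin{Lemma}\label{lem:cont}
The quantities $\Sigma(F,a)$ and $D(F,a)$ are bounded uniformly in $a$ and $F\in\cF_{s,L}(a)$. Moreover, let $F\in\cF_{s,L}(a)$ and $\widetilde F\in\cF_{s,L}(\widetilde a)$. If $\phi_0-a$ and $\widetilde\phi_0-\widetilde a$, as well as their first partial derivatives, differ by at most $\delta$ on $\R^d$, then
\[
|\Sigma(F,a)-\Sigma(\widetilde F,\widetilde a)|+|D(F,a)-D(\widetilde F,\widetilde a)|\le C\delta^\rho .
\]
\end{Lemma}

\begin{proof}
Classify the cubes using the exact values for $F$. By~\eqref{eq:poly} and~\eqref{eq:contrib}, the contribution of cube $i$ to $\Sigma$ is at most $C\Lambda_i^C\|p_i\|_{\mathcal C^s}$, which is summable by~\eqref{eq:summable}.

If $\delta\le e_i$, these values are admissible approximations for $\widetilde F$, so the same classification and coordinates serve for both models. The two roots then differ by at most $C\Lambda_i^C\delta$, and the two contributions by at most $C\Lambda_i^C\|p_i\|_{\mathcal C^s}\delta^\rho$. If $\delta>e_i$, this last bound follows from the first one, with a larger $C$. It remains to sum over $i$. For $D$, replace $\sigma$ by $1$ in $\omega$.
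\end{proof}

The next lemma is standard. Its first claim is the median of means device of~\cite{NY83}.

\begin{Lemma}\label{lem:search}
$(a)$ Given independent unbiased samples of a real number, with variance at most $V$, one can approximate it within $e$, with probability at least $1-T^{-3}$, from $C(1+V/e^2)\log T$ samples.

\noindent$(b)$ Let $G$ be a function on an interval of length $l$, with a root $r$ and with $G'\ge\mu>0$. Then $\lceil\log_2(l/\delta)\rceil$ evaluations of $G$ within $\mu\delta/2$ give a point $z$ of the interval such that $|z-r|\le\delta$, for $0<\delta<l$.
\end{Lemma}

\begin{proof}
$(a)$ By Chebyshev's Inequality, a mean of at least $4V/e^2$ samples is accurate with probability at least $3/4$. Take the median of $C\log T$ such means and apply Hoeffding's Inequality.

$(b)$ Use bisection. If the value found at the midpoint $x$ is nonnegative, then $r\le x+\delta/2$ and we keep the left half. Otherwise $r\ge x-\delta/2$ and we keep the right half. Thus $r$ stays within $\delta/2$ of the current interval. We return its midpoint once its length is at most $\delta$.
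\end{proof}

\section{A multilevel estimator with finitely many levels}
\label{sec:upper}

By~\eqref{H}, we may discard the cubes for which $|\nu|$ exceeds a suitable radius $o(\log T)$ and lose a mass at most $1/T$. The number of remaining cubes is $\lesssim1$, and they satisfy $\Lambda_i\lesssim1$. All the quantities in~\eqref{eq:poly} are therefore $\lesssim1$.

Once these cubes are classified, let $I_0$ be the known contribution of the inactive ones. Let $\cU$ be the disjoint union of one copy of $[-1,1]^n$ for each active cube, with Lebesgue measure $|\cU|\lesssim1$. We think of $u\in\cU$ as a line. Writing $I=I(F,a)$ and $\Sigma=\Sigma(F,a)$, we have
\begin{equation}\label{eq:lines}
\Big|I-I_0-\int_{\cU}W(u,r(u))\,\dd u\Big|\le\frac1T,\qquad\int_{\cU}\omega(u)\,\dd u\le\Sigma .
\end{equation}
If $\cU$ is empty we return $I_0$. By Lemma~\ref{lem:search}, a \emph{root search} on a given line, with accuracy $\delta\in[1/T,1]$, costs $\lesssim\delta^{-2}$ calls.

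Fix $\theta<1$ so close to $1$ that $\theta^3s>1$ and $\theta^{3R}\beta_{R+1}>\frac12$. Level $j\in\{1,\dots,R\}$ has a step $\Delta_j=T^{-\theta^{3j}\beta_j}$, a root accuracy $\delta_j$ and an inner sample size $K_j$, given by
\[
\delta_1=T^{-\theta\beta_1},\quad K_1=\lceil T^{2\theta^2\beta_1}\rceil,\qquad
\delta_j=T^{-\theta^{3j-1}\beta_j},\quad K_j=\lceil T^{2\theta^{3j-2}\beta_j}\rceil\quad(j\ge2).
\]
Since $s\beta_{j-1}=\beta_j$ and $\beta_R\le\frac12$, we have $K_j\ll T$ and
\begin{equation}\label{eq:scales}
\begin{gathered}
\delta_1+\Delta_1^s\ll K_1^{-1/2}\ll\Delta_1\ll1,\qquad\qquad\Delta_R^s\ll T^{-1/2},\\
\Delta_{j-1}^s\ll K_j^{-1/2}\ll\delta_j\ll\Delta_j\ll\Delta_{j-1}\qquad(2\le j\le R).
\end{gathered}
\end{equation}

\subsection{Pilot stage}

\begin{Lemma}\label{lem:pilot}
With $\ll T$ calls, and with probability at least $1-T^{-2}$, one obtains a valid classification of the cubes and functions $z_1,\lambda,\widehat\omega$ on $\cU$ such that, for every $u\in\cU$,
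\begin{equation}\label{eq:pilot}
|z_1(u)-r(u)|\le\delta_1,\qquad\lambda(u)-\partial_xg(u,r(u))\ll1,\qquad \epsilon_T\le\widehat\omega(u)-\omega(u)\le3\epsilon_T,
\end{equation}
where $\epsilon_T=1/(|\cU|\log T)$.
\end{Lemma}

\begin{proof}
All values are estimated by Lemma~\ref{lem:search}$(a)$. There are at most $T$ such evaluations, so that all succeed with probability at least $1-T^{-2}$. Let $\gamma_0=1/(n+5)$. A difference quotient with step $T^{-\gamma_0}$, computed from values accurate to $T^{-2\gamma_0}$, gives a partial derivative with an error $\lesssim T^{-\rho\gamma_0}$ at a cost $\lesssim T^{4\gamma_0}$. Since $1/e_i\lesssim1$, this is enough to classify the cubes.

Next, split $\cU$ into subcubes of side $l$, where $l^s\|r\|_{\mathcal C^s}\le\delta_1/C$ and $1/l\lesssim\delta_1^{-1/s}$. In each of them, run root searches with accuracy $\delta_1/C$ on a regular grid of $(m+1)^n$ lines. Let $z_1$ be the tensor product Lagrange interpolant of the results. Interpolation reproduces the Taylor polynomial of $r$ of degree $m$, and its operator norm depends only on $m$ and $n$. Hence $|z_1-r|\le\delta_1$ if $C$ is large enough. The cost is $\lesssim\delta_1^{-2-n/s}=T^\theta$.

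Finally, split $\cU$ into subcubes with side of order $T^{-\gamma_0}$. On the subcube with center $u'$, let $\lambda$ be the estimate of $\partial_xg(u',z_1(u'))$ described above, and let $\widehat\omega=(\sigma w)(u',z_1(u'))/\lambda+2\epsilon_T$. This costs $\lesssim T^{(n+4)\gamma_0}\ll T$. By~\eqref{eq:poly}, both $\lambda(u)-\partial_xg(u,r(u))$ and $\widehat\omega(u)-2\epsilon_T-\omega(u)$ are $\ll1$. We conclude because $1/\epsilon_T\lesssim1$.
\end{proof}

In the next two subsections we work conditionally on a successful pilot stage. In particular $1/\lambda\lesssim1$.

\subsection{Weak error}

The contribution $W(u,r(u))$ of a line is a nonlinear function of $g(u,\cdot)$. We approximate it by a polynomial in finitely many values of $g$. Let $\Delta\in\{\Delta_1,\dots,\Delta_R\}$ and let $z$ satisfy
\begin{equation}\label{eq:close}
|z-r(u)|\le\Delta\,\max_{j\le R}(\delta_j/\Delta_j),
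\end{equation}
so that $z-r(u)\ll\Delta$. Define $v\in\R^{m+1}$ by
\[
v_k=\frac{g(u,z+k\Delta)}{\lambda(u)\Delta}-k,\qquad k=0,\dots,m .
\]
By the mean value theorem, $g(u,z+k\Delta)=\partial_xg(u,x')(z-r(u)+k\Delta)$ for some $x'$ within $C\Delta$ of $r(u)$. Thus~\eqref{eq:poly} and~\eqref{eq:pilot} give $|v|\ll1$.

\begin{Proposition}[Bias error]\label{prop:weak}
There is a polynomial $\mathcal P$ on $\R^{m+1}$, with no term of degree less than $2$, such that
\[
Q(u,z,\Delta):=W(u,z)-\frac{w(u,z)}{\lambda(u)}\,g(u,z)+\Delta\,\mathcal P(v)
\]
satisfies $Q(u,z,\Delta)-W(u,r(u))\lesssim\Delta^s$. The degree of $\mathcal P$ is bounded independently of $T$. Its coefficients are known functions of $(u,z,\Delta)$ and are $\lesssim1$.
\end{Proposition}

\begin{proof}
Let $P_v$ be the polynomial of degree at most $m$ such that $P_v(k)=k+v_k$ for $k=0,\dots,m$. Since $m\ge1$, we have $P_0(t)=t$. For $v$ in a neighborhood of $0$ depending only on $m$, it follows that $P_v'\ge\frac12$ on $[-1,1]$ and that $P_v$ has a unique root $\tau(v)$ there. The function $\tau$ is analytic, and $\tau(v)=-v_0+\mathcal O(|v|^2)$.

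The polynomial $P_v$ interpolates the function $t\mapsto g(u,z+t\Delta)/(\lambda(u)\Delta)$. On $[-1,m]$ this function differs by $\lesssim\Delta^{s-1}$ from its Taylor polynomial of degree $m$, hence also from $P_v$. It vanishes at $t_*=(r(u)-z)/\Delta\in[-1,1]$. Consequently $t_*-\tau(v)\lesssim\Delta^{s-1}$.

Since $|v|\ll1$ and $\Delta\ge1/T$, there is an integer $M$, depending only on $s$, $d$ and $\theta$, such that $|v|^{M+1}\le\Delta^{s-1}$ for large $T$. If $\tau_M$ is the Taylor polynomial of $\tau$ of degree $M$, we get
\[
r(u)-z-\Delta\tau_M(v)\lesssim\Delta^s .
\]
Taylor's formula for $W(u,\cdot)$ at order $m$ has a remainder $\lesssim|r(u)-z|^{m+1}\le\Delta^s$. Therefore
\[
W(u,r(u))-W(u,z)-\sum_{k=1}^m\frac{\partial_x^{k-1}w(u,z)}{k!}\big(\Delta\tau_M(v)\big)^k\lesssim\Delta^s .
\]
The sum is a polynomial in $v$ without constant term. Its linear part is $-w(u,z)\Delta v_0=-w(u,z)g(u,z)/\lambda(u)$, and we define $\Delta\mathcal P(v)$ as its remaining part.
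\end{proof}

\subsection{Strong error}

A polynomial in values of $g$ can be estimated without bias. Here its nonlinear part adds a negligible amount to both the cost and the variance.

\begin{Proposition}[Variance]\label{prop:strong}
Let $(u,z,\Delta)$ be as above and let $K$ be an integer such that $K^{-1/2}\ll\Delta$. With $K(1+\mathcal O(1/\log T))$ calls one can simulate a random variable $\widehat Q_K(u,z,\Delta)$ such that, for large $T$,
\[
\E\big[\widehat Q_K(u,z,\Delta)\big]=Q(u,z,\Delta),\qquad\var\widehat Q_K(u,z,\Delta)\le\frac{\widehat\omega(u)^2}{K}.
\]
\end{Proposition}

\begin{proof}
In the linear term of $Q$, replace $g(u,z)$ by a mean of $K$ samples. In each monomial of $\mathcal P$, estimate each factor $v_k$, counted with multiplicity, from its own batch of $\lceil K/\log T\rceil$ samples. The batches are independent and their number is bounded. This gives the expectation and the cost.

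Each estimated factor has a variance at most $V$, where $V\lesssim1/(K\Delta^2)\ll1$. A product of $k\ge2$ independent such factors has a variance at most
\[
(|v|^2+V)^k-|v|^{2k}\le kV(|v|^2+V)^{k-1}\ll\frac1{K\Delta^2}.
\]
The estimate of $\Delta\mathcal P(v)$ thus has a variance $\ll1/K$. The linear term has a variance at most $(\sigma w)(u,z)^2/(\lambda(u)^2K)$, and $(\sigma w)(u,z)/\lambda(u)-\omega(u)\ll1$. Altogether, for some $\gamma>0$ and large $T$,
\[
K\var\widehat Q_K(u,z,\Delta)\le\omega(u)^2+T^{-\gamma}\le\omega(u)^2+\epsilon_T^2\le\widehat\omega(u)^2 .\qedhere
\]
\end{proof}

\subsection{Cost of the estimator}

Set $\widehat\Sigma=\int_{\cU}\widehat\omega$ and $\pi=\widehat\omega/\widehat\Sigma$. By~\eqref{eq:lines}, \eqref{eq:pilot} and Lemma~\ref{lem:cont}, a successful pilot stage gives
\begin{equation}\label{eq:pi}
\widehat\Sigma\le\Sigma+\frac3{\log T},\qquad\frac1\pi\lesssim1 .
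\end{equation}
For $j\ge2$, let $z_j(u)$ denote the result of a fresh root search with accuracy $\delta_j$ on the line $u$. The function $z_1$ is given by the pilot stage and needs no further call. Draw a line $U$ with density $\pi$ and define
\begin{align*}
\Xi_1&=\frac{\widehat Q_{K_1}(U,z_1(U),\Delta_1)-W(U,z_1(U))}{\pi(U)},\\
\Xi_j&=\frac{\widehat Q_{K_j}(U,z_j(U),\Delta_j)-\widehat Q_{K_j}(U,z_{j-1}(U),\Delta_{j-1})}{\pi(U)},\qquad2\le j\le R .
\end{align*}
The two terms of $\Xi_j$ use separate calls. Note that the coarse term is computed with the sample size $K_j$ of the fine one. The estimator is
\begin{equation}\label{eq:estimator}
I_0+\int_{\cU}W(u,z_1(u))\,\dd u+\sum_{j=1}^R\frac1{N_j}\sum_{k=1}^{N_j}\Xi_j^{(k)},\qquad
N_j=\Big\lfloor\frac{T\big(1-(\log T)^{-1/2}\big)}{(2R-1)K_j}\Big\rfloor,
\end{equation}
where the $\Xi_j^{(k)}$ are copies of $\Xi_j$, independent given the pilot stage. We denote by $\widehat I_T$ its projection on $[0,1]$. If an operation is undefined or the budget is exhausted, the algorithm stops and returns $0$.

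\begin{Theorem}[Upper bound]\label{thm:upper}
Let $d\ge2$, $s>1$, $L\ge1$, and assume~\eqref{H}. Then $\widehat I_T$ has budget $T$ and
\[
T\,\E\big[(\widehat I_T-I(F,a))^2\big]\le(2R-1)^2\,\Sigma(F,a)^2+o(1)\qquad\text{as }T\to+\infty,
\]
uniformly in $a\in\R$ and $F\in\cF_{s,L}(a)$.
\end{Theorem}

\begin{proof}
\emph{Cost.} For $j\ge2$, the root searches in $\Xi_j$ cost $\lesssim\delta_j^{-2}\ll K_j$. Up to a factor $1+\mathcal O(1/\log T)$, one copy of $\Xi_1$ thus costs $K_1$ and one copy of $\Xi_j$ costs $2K_j$. With the pilot stage, the total is at most
\[
T\big(1-(\log T)^{-1/2}\big)+\mathcal O(T/\log T)\le T
\]
for large $T$.

\emph{Failures.} The probability that some evaluation by Lemma~\ref{lem:search}$(a)$ fails is at most $T^{-2}$, and $|\widehat I_T-I|\le1$. We may therefore condition on a successful pilot stage. We may also replace $z_j(u)$ by $r(u)$, for the analysis only, whenever a later root search misses its accuracy. These changes affect the mean square error by $\mathcal O(T^{-2})$. Condition~\eqref{eq:close} then always holds, and by~\eqref{eq:scales} Propositions~\ref{prop:weak} and~\ref{prop:strong} apply to all the terms. Since the projection reduces the error, it is enough to study~\eqref{eq:estimator}.

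\emph{Bias.} Let $\mu_j=\int_{\cU}\E[Q(u,z_j(u),\Delta_j)]\,\dd u$. The expectation of $\widehat Q_K$ does not depend on $K$. Hence $\E[\Xi_j]=\mu_j-\mu_{j-1}$ for $j\ge2$, and~\eqref{eq:estimator} has expectation $I_0+\mu_R$. By~\eqref{eq:lines} and Proposition~\ref{prop:weak}, the bias is $\lesssim T^{-1}+\Delta_R^s\ll T^{-1/2}$.

\emph{Variance.} Condition on $U$ and on the root searches. Since $\widehat\omega/\pi=\widehat\Sigma$, the conditional variance is at most $\widehat\Sigma^2/K_1$ for $\Xi_1$, and at most $2\widehat\Sigma^2/K_j$ for $\Xi_j$, $j\ge2$. By Proposition~\ref{prop:weak} and~\eqref{eq:pi}, the conditional expectation is $\lesssim\delta_1+\Delta_1^s$ for $\Xi_1$, and $\lesssim\Delta_{j-1}^s$ for $\Xi_j$. In both cases its square is $\ll1/K_j$, owing to~\eqref{eq:scales}. Finally $N_jK_j\sim T/(2R-1)$, because $K_j\ll T$. The variance of~\eqref{eq:estimator} is thus at most
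\[
\frac{2R-1}{T}\Big(\widehat\Sigma^2+2(R-1)\widehat\Sigma^2+o(1)\Big)\le\frac{(2R-1)^2\Sigma^2+o(1)}T .\qedhere
\]
\end{proof}

\begin{Remark}
The integrals of known functions in~\eqref{eq:estimator} need no call, and they need not be computed exactly. On each cube, the first two terms are the integral of a known function which is Lipschitz continuous on either side of the strip $|x-r(u)|\le\delta_1$. Stratified sampling with $N$ equal subcubes has a variance $\lesssim(N^{-1/d}+\delta_1)/N$, which is $\ll1/T$ for some $N\ll T$. In $\Xi_j$, the difference $W(U,z_j)-W(U,z_{j-1})$ is an integral over an interval of length $\ll1$. Plain Monte Carlo with $\lceil K_j/\log T\rceil$ points estimates it with a variance $\ll1/K_j$. Thus $o(T)$ evaluations of $p$ suffice for all these integrals.
\end{Remark}

\section{Lower bound for adaptive algorithms}
\label{sec:lower}

Fix a model $F_*\in\cF_{s,L}(a)$, with conditional expectation $\phi_*$, and write $\Sigma_*=\Sigma(F_*,a)$. For $\delta>0$ we define a neighborhood of $F_*$ and its minimax risk by
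\begin{gather*}
\cV^s_\delta=\Big\{F\in\cF_{s,2L}(a):\ \sup_y\|\phi_0-\phi_*\|_{s,y}\le\delta\Big\},\\
\cM_T(\cV^s_\delta)=\inf_{\widehat I}\sup_{F\in\cV^s_\delta}\E\big[(\widehat I-I(F,a))^2\big],
\end{gather*}
where the infimum runs over all algorithms with budget $T$. The same definitions with $s=1$ give the $\mathcal C^1$ neighborhoods $\cV^1_\delta$.

We assume that $\Sigma_*>0$, since there is nothing to prove otherwise. We fix an integer $J\ge0$ such that $\beta_{J+1}<\frac12$. We shall build a random model in which a parameter $\eta$ moves the level set by $2J+1$ units, while the data carry no more information on $\eta$ than for a shift by one unit. The displacement is produced by a stack of narrower and narrower bumps, with heights $1,2,\dots,2$ and random locations. Few calls in a region cannot find the next bump. Many calls can find it, but only in a few regions, where a random offset masks its effect.

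\subsection{A multiscale prior}

\emph{Coordinates.} The hypersurface $\{\phi_*=a\}$ is a countable union of relatively open sets, each of which is a graph over an open subset of a coordinate hyperplane, with a nonzero partial derivative in the remaining direction. An open subset of $\R^n$ is exhausted by finite unions of disjoint closed cubes. Treating the graphs one after the other, we obtain finitely many disjoint compact \emph{patches}, each a graph over a closed cube, which carry a part $\Sigma'>0$ of the integral $\Sigma_*$. We can take $\Sigma'$ as close to $\Sigma_*$ as we wish. The patches do not depend on $T$.

The symbols $\cU$, $w$, $r$, $\theta$ and $K_j$ are redefined in this section. Let $\cU$ be the disjoint union of the cubes. Near a patch we use the coordinates $(u,x)$, where $u$ is the projection of $y$ on the hyperplane and $x=\phi_*(y)-a$. For a small $x_0>0$, they identify $\cU\times[-x_0,x_0]$ with a union of disjoint compact tubes. In these coordinates $Y$ has a continuous density $w$, and
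\[
\Sigma'=\int_{\cU}\sigma(u,0)\,w(u,0)\,\dd u .
\]

\emph{Scales.} Fix $\theta>1$ such that $\theta^{3J}\beta_{J+1}<\frac12$, and set
\[
\ell_j=T^{-\theta^{3j}\beta_j}\quad(0\le j\le J),\qquad
A_j=T^{-\theta^{3j-2}\beta_j},\quad K_j=\lceil T^{2\theta^{3j-1}\beta_j}\rceil\quad(1\le j\le J).
\]
Then $T^{-1/2}\ll\ell_J^s$ and, for $1\le j\le J$,
\begin{equation}\label{eq:scales2}
\ell_j\ll K_j^{-1/2}\ll A_j\ll\ell_{j-1}^s,\qquad A_j^2\,\ell_0^n\ll\frac1T .
\end{equation}
Split $\cU$ into cubic \emph{cells} $c$ with side of order $\ell_0$, and let $\sigma_c$ be the infimum of $\sigma$ on $c\times[-4\ell_0,4\ell_0]$. Let $\chi_c$ be a smooth function with values in $[0,1]$ and compact support in the interior of $c$. We choose it equal to $1$ outside a boundary layer of relative width $1/\log T$, with derivatives of order $k$ which are $\lesssim\ell_0^{-k}$.

\emph{Bumps.} Let $\vartheta_{j,k}(x)=\vartheta(x/\ell_j-k)$ and, for $z\in\R$,
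\[
\psi_j^z=\sum_{k:\ |k\ell_j-z|\le2\ell_j}\vartheta_{j,k}.
\]
This sum has at most five terms and takes its values in $[0,1]$. It equals $1$ for $|x-z|\le\ell_j$ and $0$ for $|x-z|\ge3\ell_j$.

\emph{The random model.} Fix $B>0$. Let $\eta\sim\mathcal N(0,B^2/T)$ and $\xi_{c,j,k}\sim\mathcal N(0,A_j^2)$ be independent, where $1\le j\le J$ and $|k|\ell_{j-1}\le3\ell_0$. Start from $z_{c,0}=0$ and $\psi_{c,0}=\psi_0^0$, and define successively, for $j=1,\dots,J$,
\[
G_{c,j}=\sum_k\xi_{c,j,k}\,\vartheta_{j-1,k},\qquad
H_{c,j}=G_{c,j}+2\sigma_c\eta\,\psi_{c,j-1},\qquad
\psi_{c,j}=\psi_j^{z_{c,j}} .
\]
Here $z_{c,j}$ is the smallest solution in $[-\ell_0,\ell_0]$ of $x=\sum_{i\le j}H_{c,i}(x)$, or $0$ if there is none. Two facts will be used repeatedly. The bump $\psi_{c,j}$ is determined by $H_{c,1},\dots,H_{c,j}$. The bump $\psi_{c,j-1}$ is a sum of at most five of the functions which span $G_{c,j}$. Finally, set
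\begin{equation}\label{eq:gc}
g_c^{(j)}=\sum_{i=1}^JG_{c,i}+\sigma_c\eta\Big(\psi_{c,0}+2\sum_{i=1}^j\psi_{c,i}\Big),\qquad0\le j\le J .
\end{equation}
Let $\phi_0=\phi_*-\chi_c(u)g_c^{(J)}(x)$ on the \emph{column} $c\times[-x_0,x_0]$, and $\phi_0=\phi_*$ outside the columns. The random model is $F(y,Z)=\phi_0(y)+\sigma(y)Z$, with $Z$ standard Gaussian.

Let $\cE$ be the event that $|\eta|\le T^{-1/2}\log T$ and $|\xi_{c,j,k}|\le A_j\log T$ for all $c,j,k$. The number of variables is polynomial in $T$, so that $\PP(\cE)\to1$.

\begin{Lemma}\label{lem:prior}
For large $T$, the following holds on $\cE$. The model $F$ belongs to $\cV^s_\delta$. The functions $x\mapsto x-\sum_{i\le j}H_{c,i}(x)$ have derivatives in $[\frac12,2]$, and
\begin{equation}\label{eq:nesting}
1\ge\psi_{c,0}\ge\psi_{c,1}\ge\dots\ge\psi_{c,J}\ge0 .
\end{equation}
Moreover, there are deterministic numbers $I_T\to I(F_*,a)$ such that
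\begin{equation}\label{eq:target}
I(F,a)=I_T+(2J+1)\,\Sigma'\,\eta+o_{\PP}(T^{-1/2}).
\end{equation}
\end{Lemma}

\begin{proof}
For a given $j$, at most two functions $\vartheta_{j,k}$ are nonzero at any point, and the functions $\chi_c$ have disjoint supports. The map $y\mapsto(u,x)$ is $\mathcal C^s$. Hence, on $\cE$,
\[
\sup_y\|\phi_0-\phi_*\|_{s,y}\lesssim\sum_{j=1}^JA_j\ell_{j-1}^{-s}+T^{-1/2}\ell_J^{-s}\ll1 .
\]
Since $\phi_0-\phi_*$ is supported in a fixed compact set, $F\in\cV^s_\delta$ for large $T$. In the same way, the derivatives of $G_{c,j}$, $H_{c,j}$ and $g_c^{(J)}$ are $\ll1$, and $\|H_{c,j}\|_\infty\lesssim A_j\ll\ell_{j-1}$. The equation defining $z_{c,j}$ thus has a unique solution, which lies in $[-\ell_0,\ell_0]$, and
\[
|z_{c,j}-z_{c,j-1}|+3\ell_j\le2\|H_{c,j}\|_\infty+3\ell_j\le\ell_{j-1}.
\]
Therefore $\psi_{c,j-1}=1$ on the support of $\psi_{c,j}$, which proves~\eqref{eq:nesting}.

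For $u\in c$, we have $\phi_0\le a$ if and only if $x\le r(u)$, where $r(u)$ is the solution of $x=\chi_c(u)g_c^{(J)}(x)$. Let $r^0(u)$ be the solution obtained with the same $\xi$ and with $\eta=0$. Then $r$ and $r^0$ tend to $0$ uniformly, and $|r(u)-r^0(u)|\le C|\eta|$.

Suppose that $\chi_c(u)=1$. The function $x-\sum_jG_{c,j}(x)$ has derivative $1+o(1)$. It vanishes at $r^0(u)$, and its modulus is at most $C|\eta|$ at both $r(u)$ and $z_{c,J}$. Thus $|r(u)-z_{c,J}|\le C|\eta|\ll\ell_J$, and all the bumps $\psi_{c,j}$ equal $1$ at $r(u)$. It follows from~\eqref{eq:gc} that
\[
r(u)-r^0(u)=(1+o(1))\,(2J+1)\,\sigma_c\eta .
\]
The boundary layers have measure $o(1)$, and $\sigma$ and $w$ are uniformly continuous on the tubes. Consequently, on $\cE$,
\[
I(F,a)=I(F_*,a)+\sum_c\int_c\int_0^{r^0(u)}w(u,x)\,\dd x\,\dd u+\big((2J+1)\Sigma'+o(1)\big)\eta .
\]
If $J=0$ the sum vanishes. Otherwise, define its term of index $c$ to be $0$ when some $\xi_{c,j,k}$ violates its bound in $\cE$. We obtain $\mathcal O(\ell_0^{-n})$ independent terms, each $\lesssim\ell_0^nA_1$. Their sum has an expectation $\lesssim A_1$, and a variance $\lesssim\ell_0^nA_1^2\ll1/T$ by~\eqref{eq:scales2}. This gives~\eqref{eq:target}.
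\end{proof}

\subsection{Information carried by the calls}

We use a standard property of Gaussian models. Let $\mathbf g$ be a vector of independent centered Gaussian variables, and set $\|h\|^2=\sum_kh_k^2/\var(\mathbf g_k)$. Suppose that finitely many linear forms of $\mathbf g$ are observed one after the other, each form being a function of the previous observations and of an independent seed. Some are observed exactly. The others, denoted by $\cL_t$, are observed with independent Gaussian noises whose variances $\sigma_t^2$ are chosen in the same way. Then the conditional law of $\mathbf g$ is Gaussian and, for every linear form $\cL$,
\begin{equation}\label{eq:gauss}
\var\big(\cL(\mathbf g)\,\big|\,\text{observations}\big)\ge\frac{\cL(h)^2}{\|h\|^2+\sum_t\cL_t(h)^2/\sigma_t^2}
\end{equation}
for every $h\ne0$ on which the exactly observed forms vanish. Both $\cL$ and $h$ may depend on the observations.

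Indeed, by induction, the conditional law is given by the same update formulas as if the realized forms had been fixed in advance. It is carried by a translate of the common kernel of the exact forms. On this kernel its precision is the quadratic form in the denominator, and~\eqref{eq:gauss} is the Cauchy--Schwarz Inequality.

\begin{Proposition}\label{prop:info}
Let $\widehat\eta_T$ be the output of an algorithm with budget $T$ run on the random model, and let $N$ be a standard Gaussian variable. For every $\Gamma>0$,
\[
\liminf_{T\to+\infty}\E\big[T(\widehat\eta_T-\eta)^2\wedge\Gamma\big]\ge\E\Big[\frac{N^2}{1+B^{-2}}\wedge\Gamma\Big].
\]
\end{Proposition}

\begin{proof}
We may assume that exactly $T$ calls are made, at points $y_1,\dots,y_T$. Set $K_0=0$. If $y_t=(u_t,x_t)$ lies in the column of $c$, its \emph{depth} $j_t$ is the largest $j\le J$ such that this column contains at least $K_j$ of the calls $1,\dots,t$. We say that call $t$ is a \emph{hit} if $\psi_{c,j}(x_t)\ne0$ for some $j>j_t$. Calls outside the columns are not hits.

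\medskip\noindent\emph{Step 1: a Gaussian experiment.}
We modify the answers as follows. For a call in the column of $c$, the mean $\phi_0(y_t)$ is replaced by
\[
\phi_*(y_t)-\chi_c(u_t)\,g_c^{(j_t)}(x_t).
\]
We run the same algorithm on these answers, and we denote by $\PP'$ and $\E'$ the resulting probability and expectation. The law of $\mathbf g=(\xi,\eta)$ is unchanged.

Consider an observer who sees the seed and the answers. In addition, he is shown the coefficients of $H_{c,j}$ on the functions $\vartheta_{j-1,k}$, just before the answer to the $K_j$-th call in the column of $c$. At that time he already knows $H_{c,1},\dots,H_{c,j-1}$, hence $\psi_{c,j-1}$. These coefficients are therefore known linear forms of $\mathbf g$. Likewise, before answer $t$ he knows $\psi_{c,0},\dots,\psi_{c,j_t}$, so that
\[
\cL_t(\mathbf g)=\chi_c(u_t)\,g_c^{(j_t)}(x_t)
\]
is a known linear form. Thus~\eqref{eq:gauss} applies to the observer under $\PP'$, with $\sigma_t=\sigma(y_t)$ and with $\cL_t=0$ outside the columns.

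\medskip\noindent\emph{Step 2: hits are rare.}
Condition on what the observer knows just before answer $t$. Suppose that $y_t$ is in the column of $c$ and that $j:=j_t+1\le J$, since otherwise there is no hit. On $\cE$, a hit implies $\psi_{c,j}(x_t)\ne0$ by~\eqref{eq:nesting}, and thus $|x_t-z_{c,j}|<3\ell_j$. By Lemma~\ref{lem:prior}, it implies
\begin{equation}\label{eq:hit}
|x_t|\le2\ell_0\qquad\text{and}\qquad\Big|x_t-\sum_{i<j}H_{c,i}(x_t)-H_{c,j}(x_t)\Big|\le6\ell_j .
\end{equation}
Everything here is known to the observer except $H_{c,j}(x_t)$, which is a known linear form $\cL$ of $\mathbf g$.

Assume $|x_t|\le2\ell_0$. Let $h$ be equal to $1$ on the coordinates $\xi_{c,j,k}$ such that $\vartheta_{j-1,k}(x_t)\ne0$, of which there are at most two, and to $0$ elsewhere. The exact forms vanish on $h$, because $H_{c,j}$ has not been shown yet. We have $\cL(h)=1$ and $\|h\|^2\le2A_j^{-2}$. Fewer than $K_j$ earlier calls $t'$ lie in this column. They satisfy $|\cL_{t'}(h)|\le1$, and $\cL_{t'}(h)=0$ for the other calls. Since $\sigma$ is bounded below on the tubes, \eqref{eq:gauss} and~\eqref{eq:scales2} show that $H_{c,j}(x_t)$ is conditionally Gaussian with a variance at least $1/(CK_j)$. The event~\eqref{eq:hit} thus has a conditional probability at most $C\ell_j\sqrt{K_j}\ll1$. We conclude that
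\begin{equation}\label{eq:rare}
\max_{t\le T}\PP'(\text{call $t$ is a hit})\longrightarrow0 .
\end{equation}

\medskip\noindent\emph{Step 3: the two experiments are close.}
Given $\mathbf g$, the seed and the earlier answers, answer $t$ is Gaussian with the same variance in both experiments. The two means coincide unless the call is a hit, and they always differ by at most $C|\eta|$. Consider the joint law of $\mathbf g$, the seed and the answers. By the chain rule and the Cauchy--Schwarz Inequality, its Kullback--Leibler divergence under $\PP'$ relative to $\PP$ is at most
\[
C\sum_{t=1}^T\E'\big[\eta^2\un_{\{\text{call $t$ is a hit}\}}\big]\le CB^2\max_{t\le T}\PP'(\text{call $t$ is a hit})^{1/2}\longrightarrow0 .
\]
By Pinsker's Inequality, it is enough to prove the proposition under $\PP'$.

\medskip\noindent\emph{Step 4: the conditional variance of $\eta$.}
Let $V_T$ be the conditional variance of $\eta$ for the observer at the end of the run. Let $j_c$ be the depth of the last call in the column of $c$, with $j_c=0$ if there is none. We apply~\eqref{eq:gauss} to the direction $h$ which increases $\eta$ by $1$ and changes $G_{c,j}$ by
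\[
-2\sigma_c\psi_{c,j-1}\quad\text{if }j\le j_c,\qquad\qquad0\quad\text{if }j>j_c .
\]
This direction is known to the observer, and all the exact forms vanish on it. At most $T/K_j$ cells satisfy $j_c\ge j$. Owing to~\eqref{eq:scales2},
\[
\|h\|^2\le\frac T{B^2}+C\sum_{j=1}^J\frac{T}{K_jA_j^2}=T\big(B^{-2}+o(1)\big).
\]
For a call in the column of $c$,
\[
\cL_t(h)=\chi_c(u_t)\,\sigma_c\Big(\psi_{c,0}+2\sum_{j=1}^{j_t}\psi_{c,j}-2\sum_{j=1}^{j_c}\psi_{c,j-1}\Big)(x_t).
\]
This is always bounded by $C\sigma(y_t)$ in modulus. If the call is not a hit, we may replace $j_t$ by $j_c$, and the sums telescope:
\[
\cL_t(h)=\chi_c(u_t)\,\sigma_c\,\big(2\psi_{c,j_c}-\psi_{c,0}\big)(x_t).
\]
On $\cE$, \eqref{eq:nesting} then gives $|\cL_t(h)|\le\sigma_c\psi_{c,0}(x_t)\le\sigma(y_t)$. By~\eqref{eq:rare}, the number of hits is $o_{\PP'}(T)$. Altogether,
\[
T\,V_T\ge\frac1{1+B^{-2}+o_{\PP'}(1)} .
\]
The observer knows $\widehat\eta_T$, and for him $\eta$ is Gaussian with variance $V_T$. Among the intervals of a given length, a Gaussian law gives the largest mass to the one centered at its mean. Hence, with $N$ independent of $V_T$,
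\[
\E'\big[T(\widehat\eta_T-\eta)^2\wedge\Gamma\big]\ge\E'\big[TV_TN^2\wedge\Gamma\big],
\]
and the result follows by bounded convergence.
\end{proof}

\subsection{The minimax constant}

\begin{Theorem}[Lower bound]\label{thm:lower}
Let $d\ge2$, $s>1$, assume~\eqref{H}, and let $F_*\in\cF_{s,L}(a)$. For every integer $J\ge0$ such that $s^{J+1}<s+\frac{d-1}2$ and every $\delta>0$,
\[
\liminf_{T\to+\infty}T\,\cM_T(\cV^s_\delta)\ge(2J+1)^2\,\Sigma_*^2 .
\]
The bound already holds over the models of $\cV^s_\delta$ with Gaussian inner noise of variance $\sigma(y)^2$.
\end{Theorem}

\begin{proof}
The condition on $J$ reads $\beta_{J+1}<\frac12$. Given an algorithm $\widehat I$ with budget $T$, set $S=(2J+1)\Sigma'$ and $\widehat\eta_T=(\widehat I-I_T)/S$. The function $x\mapsto x^2\wedge\Gamma$ is bounded and Lipschitz continuous. Lemma~\ref{lem:prior} therefore gives
\begin{align*}
\E\big[T(\widehat\eta_T-\eta)^2\wedge\Gamma\big]&=\E\big[TS^{-2}(\widehat I-I(F,a))^2\wedge\Gamma\big]+o(1)\\
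&\le TS^{-2}\sup_{F\in\cV^s_\delta}\E\big[(\widehat I-I(F,a))^2\big]+\Gamma\,\PP(\cE^c)+o(1),
\end{align*}
where the supremum may be restricted to models with Gaussian noise. Apply Proposition~\ref{prop:info}, then let $\Gamma\to+\infty$, $B\to+\infty$ and $\Sigma'\to\Sigma_*$.
\end{proof}

\begin{Corollary}\label{cor:exact}
Let $d\ge2$, $s>1$, assume~\eqref{H}, and let $F_*\in\cF_{s,L}(a)$.

\noindent$(a)$ If $(s,d)$ is not critical, then
\[
\lim_{\delta\to0}\liminf_{T\to+\infty}T\,\cM_T(\cV^s_\delta)=\lim_{\delta\to0}\limsup_{T\to+\infty}T\,\cM_T(\cV^s_\delta)=(2R-1)^2\,\Sigma_*^2 .
\]
If $(s,d)$ is critical, both limits lie between $(2R-3)^2\Sigma_*^2$ and $(2R-1)^2\Sigma_*^2$.

\noindent$(b)$ If $\Sigma_*>0$, then $T\,\cM_T(\cV^1_\delta)\to+\infty$ for every $\delta>0$.
\end{Corollary}

\begin{proof}
$(a)$ The upper bound follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:cont}, both applied with $2L$. For the lower bound, apply Theorem~\ref{thm:lower} with $J=R-1$ if $\beta_R<\frac12$. In the critical case we have $R\ge2$, because $\beta_1<\frac12$, and we take $J=R-2$.

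$(b)$ Given any $J$, choose $s'\in(1,s]$ so close to $1$ that $(s')^{J+1}<s'+\frac{d-1}2$. Build the prior with $s'$ in place of $s$. On $\cE$, the perturbation $\phi_0-\phi_*$ has a fixed compact support and tends to $0$ in $\mathcal C^{s'}$, so that the model belongs to $\cV^1_\delta$ for large $T$. The proof of Theorem~\ref{thm:lower} gives $\liminf_TT\cM_T(\cV^1_\delta)\ge(2J+1)^2\Sigma_*^2$, and $J$ is arbitrary.
\end{proof}

\section{Quantiles}
\label{sec:quantile}

Fix $\alpha\in(0,1)$ and a compact interval $[a_-,a_+]$. Let $\cQ_{s,L}$ be the set of models such that $I(F,a_-)<\alpha<I(F,a_+)$ and
\[
\forall\,b\in[a_-,a_+],\qquad F\in\cF_{s,L}(b)\quad\text{and}\quad D(F,b)\ge\frac1L .
\]
For such a model $X_0$ has a unique $\alpha$-quantile, or Value-at-Risk, $q(F)\in(a_-,a_+)$. We set
\[
\bar\sigma(F)=\frac{\Sigma(F,q(F))}{D(F,q(F))}=\E\big[\sigma(Y)\,\big|\,X_0=q(F)\big].
\]

\begin{Theorem}\label{thm:quantile}
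Let $d\ge2$, $s>1$, $L\ge1$, and assume~\eqref{H}.

\noindent$(a)$ There are algorithms $\widehat q_T$ with budget $T$ such that, uniformly in $F\in\cQ_{s,L}$,
\[
T\,\E\big[(\widehat q_T-q(F))^2\big]\le(2R-1)^2\,\bar\sigma(F)^2+o(1).
\]

\noindent$(b)$ Let $F_*\in\cQ_{s,L}$ and $\delta>0$. If $(s,d)$ is not critical, all algorithms $\widehat q_T$ with budget $T$ satisfy
\[
\liminf_{T\to+\infty}\ \sup_F\,T\,\E\big[(\widehat q_T-q(F))^2\big]\ge(2R-1)^2\,\bar\sigma(F_*)^2,
\]
where the supremum runs over the models $F\in\cQ_{s,2L}$ such that $\sup_y\|\phi_0-\phi_*\|_{s,y}\le\delta$. If $(s,d)$ is critical, this holds with $2R-3$ in place of $2R-1$.
\end{Theorem}

\begin{proof}
$(a)$ Write $q=q(F)$. By Lemma~\ref{lem:cont}, the derivative $D(F,\cdot)$ of $I(F,\cdot)$ and the function $\Sigma(F,\cdot)$ are bounded and $\rho$--H\"older on $[a_-,a_+]$, uniformly in $F$. Take the median of $C\log T$ independent runs of the estimator of Theorem~\ref{thm:upper}, each with budget $\lfloor T/\log^3T\rfloor$. As in Lemma~\ref{lem:search}$(a)$, this evaluates $I(F,b)$ within $CT^{-1/2}\log^{3/2}T$, with probability at least $1-T^{-3}$.

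By Lemma~\ref{lem:search}$(b)$, $\mathcal O(\log T)$ such evaluations give $b\in[a_-,a_+]$ with $b-q\lesssim T^{-1/2}$. Two more give a difference quotient $\widehat D$ at $b$, with step $T^{-1/4}$ inside the interval, such that $\widehat D-D(F,q)\ll1$. These steps cost $\mathcal O(T/\log T)$ calls and fail with probability $o(1/T)$.

Let $\widehat I$ be the estimator of $I(F,b)$ which uses the remaining budget. Let $\widehat q_T$ be the projection on $[a_-,a_+]$ of $b+(\alpha-\widehat I)/\widehat D$. When the preliminary steps succeed,
\[
b+\frac{\alpha-\widehat I}{\widehat D}-q=\frac{I(F,b)-\widehat I}{\widehat D}+\int_q^b\Big(1-\frac{D(F,t)}{\widehat D}\Big)\dd t,
\]
and the integral is $\ll T^{-1/2}$. We conclude by Theorem~\ref{thm:upper}, applied conditionally on these steps.

$(b)$ Let $a=q(F_*)$, and choose $J$ as in the proof of Corollary~\ref{cor:exact}$(a)$. We use the prior of Section~\ref{sec:lower}, after a deterministic correction which replaces $I_T$ by $\alpha$ in~\eqref{eq:target}.

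Choose a small closed ball centered at a point of $\{\phi_*=a\}$ where $p>0$, and take the patches and the tubes disjoint from it. If the ball is small, $\Sigma'$ can still be as close to $\Sigma_*$ as we wish. Let $\chi_*\ge0$ be smooth, supported in the ball and positive at its center. The function $t\mapsto\PP\big((\phi_*-t\chi_*)(Y)\le a\big)$ is continuous and strictly increasing near $0$, where it equals $\alpha$. Since $I_T\to\alpha$, it takes the value $2\alpha-I_T$ at some $t_T\to0$.

Subtract $t_T\chi_*$ from the random function $\phi_0$. This term is deterministic, so that Proposition~\ref{prop:info} is unaffected. Its support does not meet the tubes, so that~\eqref{eq:target} becomes
\[
I(F,a)=\alpha+(2J+1)\Sigma'\eta+o_{\PP}(T^{-1/2}).
\]
On $\cE$, the perturbation has a fixed compact support and tends to $0$ in $\mathcal C^s$. By Lemma~\ref{lem:cont}, the model belongs to the set in the statement for large $T$. Moreover $q(F)\to a$, and $D(F,\cdot)=D(F_*,a)+o(1)$ between $a$ and $q(F)$. Hence
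\[
q(F)=a-\frac{(2J+1)\Sigma'}{D(F_*,a)}\,\eta+o_{\PP}(T^{-1/2}),
\]
and we conclude as in the proof of Theorem~\ref{thm:lower}.
\end{proof}

\begin{thebibliography}{BCLPT25}

\bibitem[BCLPT25]{BCLPT25} A.~Boumezoued, A.~Cherchali, V.~Lemaire, G.~Pag\`es and M.~Truc. Optimized Multi-Level Monte Carlo parametrization and antithetic sampling for nested simulations. arXiv:2510.18995, 2025.

\bibitem[BDM11]{BDM11} M.~Broadie, Y.~Du and C.~C.~Moallemi. Efficient risk estimation via nested sequential simulation. \emph{Management Science} 57, 2011.

\bibitem[BHR15]{BHR15} K.~Bujok, B.~M.~Hambly and C.~Reisinger. Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. \emph{Methodology and Computing in Applied Probability} 17, 2015.

\bibitem[BM95]{BM95} L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{Annals of Statistics} 23, 1995.

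\bibitem[CFLS24]{CFLS24} S.~Cr\'epey, N.~Frikha, A.~Louzi and J.~Spence. Adaptive multilevel stochastic approximation of the Value-at-Risk. arXiv:2408.06531, 2024.

\bibitem[CG26]{CG26} X.~Chen and W.~Y.~Gao. Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673, version of March 2026.

\bibitem[CN08]{CN08} R.~M.~Castro and R.~D.~Nowak. Minimax bounds for active learning. \emph{IEEE Transactions on Information Theory} 54, 2008.

\bibitem[GH19]{GH19} M.~B.~Giles and A.-L.~Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA Journal on Uncertainty Quantification} 7, 2019.

\bibitem[Gi08]{Gi08} M.~B.~Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research} 56, 2008.

\bibitem[GJ10]{GJ10} M.~B.~Gordy and S.~Juneja. Nested simulation in portfolio risk measurement. \emph{Management Science} 56, 2010.

\bibitem[GLP18]{GLP18} D.~Giorgi, V.~Lemaire and G.~Pag\`es. Weak error for nested Multilevel Monte Carlo. arXiv:1806.07627, 2018.

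\bibitem[LP17]{LP17} V.~Lemaire and G.~Pag\`es. Multilevel Richardson--Romberg extrapolation. \emph{Bernoulli} 23, 2017.

\bibitem[NY83]{NY83} A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[TWW88]{TWW88} J.~F.~Traub, G.~W.~Wasilkowski and H.~Wo\'zniakowski. \emph{Information-Based Complexity}. Academic Press, 1988.

\bibitem[WWZ24]{WWZ24} W.~Wang, Y.~Wang and X.~Zhang. Smooth nested simulation: bridging cubic and square root convergence rates in high dimensions. \emph{Management Science} 70, 2024.

\bibitem[XW26]{XW26} Y.~Xu and X.~Wang. Nested Multilevel Monte Carlo with preintegration for efficient risk estimation. arXiv:2604.03122, 2026.

\bibitem[ZFLW22]{ZFLW22} K.~Zhang, B.~M.~Feng, G.~Liu and S.~Wang. Sample recycling for nested simulation with application in portfolio risk measurement. Preprint, 2022.

\end{thebibliography}

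\end{document}
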